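# Control-by-Interconnection is universal in measure for observable, linearly controllable mechanical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control-by-Interconnection regulates a plant by attaching a passive system to it. We study what can be achieved with one architecture, attached to the actuated coordinates only: a frictionless flywheel whose angle modulates a spring and a damper. The plant is a frictionless mechanical system of any degree of underactuation. It is assumed to be observable from its actuated coordinates and to have a controllable linearisation at the target. Take any stabilising state feedback, any $\varepsilon>0$, and any distribution of initial states under which the actuated position almost surely differs from its target value. The mechanism can then be designed to stabilise the target exponentially and to attract all but measure $\varepsilon$ of the domain of attraction of the feedback. On that set the configuration stays within $\varepsilon$ of the feedback trajectory for all time. The flywheel is started near a fixed phase and speed, and no matching equation is solved. Controllability of the linearisation and observability are both necessary for analytic plants that can be steered to the target from every state. The result is an existence theorem using high gains. It is applied to swing-up of the cart-pole and the acrobot.

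## I. INTRODUCTION

Passivity-based control offers two ways to stabilise a mechanical system. Total energy shaping, or IDA-PBC, uses state feedback to assign a new kinetic and potential energy [2]. It can stabilise equilibria such as the upright cart-pole, provided that the matching equations can be solved. Control-by-Interconnection (CbI) asks for more, namely that the controller be a passive system exchanging power with the plant [3]. At the actuated port of a mechanical system, its classical form shapes only the potential energy of the actuated coordinates.

Ferguson [1] showed that total energy shaping can be written as an interconnection. The controller in that work is connected through a virtual port carrying the entire velocity vector, and its states are initialised at the plant state. It requires a solution of the matching equations, and it is claimed to be passive only when the added inverse mass is positive. This leaves open the question behind the construction. Can a passive physical device, connected only to the actuators and started without knowledge of the plant state, do what total energy shaping does?

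In this work it is shown that such a device can approximate total energy shaping, and every other stabilising controller, outside a set of initial states of arbitrarily small measure. The plant must be observable and have a controllable linearisation. The device has a single inertia, so it has no states in which to hold an estimate of the plant. The main idea is to keep that estimate in the plant itself. The actuated position is repeatedly sent to a point of a fine lattice. The index of the point stores what has been learned so far, and the amount by which the point is missed is the next measurement. A suitably shaped spring responds to both.

**Notation.** Gradients are column vectors, $|\cdot|$ is the Euclidean norm, and differences of angles are taken modulo $2\pi$. Smooth means $C^\infty$. Inputs are measurable and locally bounded. The Poisson bracket is $\{h,k\}=\nabla_qh^\top\nabla_pk-\nabla_ph^\top\nabla_qk$.

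## II. BACKGROUND AND PROBLEM FORMULATION

This section fixes the plant, the class of controllers and the objective.

### A. Underactuated mechanical systems

As in [1], the plant is

$$
\begin{aligned}
\dot q&=\nabla_pH,\qquad \dot p=-\nabla_qH+Gu,\\
H&=\tfrac12p^\top M^{-1}(q)p+V(q),\qquad G=\begin{bmatrix}I_m\\0\end{bmatrix},
\end{aligned}\tag{1}
$$

with $n\ge m\ge1$ degrees of freedom, and with $M=M^\top>0$ and $V$ smooth. Write $q=(q_a,q_u)$ and $p=(p_a,p_u)$, where $q_a\in\mathbb R^m$ is actuated. Each component of $q_u$ is either real or an angle.

The passive output is $v=G^\top\nabla_pH=\dot q_a$. Let $z=(q,p_u)$. Since $m_{11}(q)=G^\top M^{-1}(q)G$ is positive definite, $x=(z,v)$ is a global coordinate system, in which (1) becomes

$$
\dot z=f(z,v),\qquad \dot v=F(z,v)+m_{11}(q)u.\tag{2}
$$

Both $f$ and $F$ are polynomial in $v$. Distances are measured in these coordinates. On compact sets they are equivalent to distances in $(q,p)$.

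The target is an assignable equilibrium, placed at $x=0$. Any constant force needed to hold it can be supplied by a compactly supported spring potential in $q_a$. We include that potential in $V$ and so assume $\nabla V(0)=0$. This does not affect the following assumptions.

- **A.1** The linearisation of (1) at the origin is controllable.
- **A.2** The components of $q_a$, together with their iterated Lie derivatives along the constant-input vector fields of (1), separate the states.

Two states are *indistinguishable* if every input produces the same $q_a(t)$ from both, for as long as both solutions exist. For analytic plants, A.2 holds if and only if no two distinct states are indistinguishable [4], [5].

### B. Control-by-interconnection with a mechanism

A *mechanism* is a port-Hamiltonian system

$$
\begin{aligned}
\dot\xi&=u_c,\qquad \dot\theta=p_\theta/J,\qquad \dot p_\theta=-\partial_\theta U,\\
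y_c&=\nabla_\xi U+d(\theta)u_c,\qquad H_c=\frac{p_\theta^2}{2J}+U(\xi,\theta),
\end{aligned}\tag{3}
$$

where $\xi\in\mathbb R^m$, $\theta\in\mathbb R/T\mathbb Z$, $J,T>0$, and $U\ge0$ and $d>0$ are smooth. It models a flywheel of inertia $J$ whose cams set a spring potential and a damper. Every mechanism is passive, since $H_c\ge0$ and $\dot H_c=u_c^\top y_c-d|u_c|^2$.

The interconnection is $u=-y_c$, $u_c=v$. The spring is attached to the actuated coordinates, so $\xi=q_a$. With $\omega=\dot\theta$, the closed loop is (1) together with

$$
u=-\nabla_{q_a}U(q_a,\theta)-d(\theta)v,\qquad J\dot\omega=-\partial_\theta U(q_a,\theta).\tag{4}
$$

The mechanism *stabilises the origin* if there are $C,\alpha,r>0$ such that

$$
|x(t)|\le Ce^{-\alpha t}|x(0)|,\qquad |\omega(t)-\omega(0)|\le C|x(0)|^2\tag{5}
$$

for all $t\ge0$ and all $\theta(0)$, whenever $|x(0)|\le r$ and $|\omega(0)-1|\le r$. Thus the plant comes to rest while the flywheel keeps turning.

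Motion of the controller cannot be avoided in general, by the classical Kelvin–Tait–Chetaev argument. Suppose that $\nabla^2_{q_u}V(0)$ has a negative eigenvalue, as it does for the upright cart-pole. Attach any masses, springs and dampers at $q_a$, and linearise at a state of rest. The characteristic matrix is $s^2\hat M+s\hat D+\hat K$, with symmetric coefficients and $\hat M>0$, and $\nabla^2_{q_u}V(0)$ is a principal block of $\hat K$. Its least eigenvalue is negative at $s=0$ and positive for large $s$. There is therefore a positive characteristic root.

### C. Problem formulation

A *reference family* on a Borel set $\mathcal A$ assigns to each $x_0\in\mathcal A$ a solution $\bar x(t;x_0)$ of (1), under some input, that starts at $x_0$ and tends to the origin. The map $x_0\mapsto\bar x(t;x_0)$ is required to be Borel for each $t$. The trajectories of a locally Lipschitz stabilising feedback form such a family on its domain of attraction. The problem is to reproduce a given reference family with one mechanism, started independently of $x_0$.

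### D. Contributions

- **C.1** Under A.1 and A.2, every reference family is reproduced by a stabilising mechanism, to any accuracy and outside a set of arbitrarily small probability. This holds for every distribution of initial states that gives no mass to $\{q_a=0\}$ (Theorem 1). No controller of any kind has a domain of attraction of larger measure than mechanisms can approach (Corollary 1).
- **C.2** For analytic plants that can be steered to the origin from every state, this property is equivalent to A.1 and A.2 (Proposition 3).
- **C.3** A test for the hypotheses is given, and is used to obtain passive swing-up of the cart-pole and the acrobot with probability arbitrarily close to one (Section VI).

### E. Related works

Solvability of the matching equations is characterised in [6] for linear systems and for underactuation degree one. Sufficient conditions for degree two are given in [7]. The equations are avoided in [8] under structural assumptions, using an output that involves the unactuated velocities. Controllers that are themselves Euler–Lagrange systems appear in [9], where the total potential energy has a minimum at the target. The dependence of CbI on the controller initial conditions is treated in [10], and [11] is a recent survey.

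Energy tanks and fictitious flywheels make a given law passive through a modulated interconnection [12], [13], and a related lossless approximation appears in [14]. There the original law is still computed from its original measurements. In (3), the flywheel exchanges power with the plant only through a potential.

Stabilisation by imposed oscillations goes back to Kapitza's pendulum. A general treatment is given in [15], and [16] models the vibrating pivot as an autonomous degree of freedom. Section III below is an instance of Brockett's stabilisation problem [17]. Its proof uses the saturation method of Jurdjevic and Kupka [18], which is applied to harmonic oscillators in [19]. Alternating between observation and steering is an idea from dynamic output feedback [20]. Passing information through the state of a plant is familiar in decentralised control [21], [22]. Section IV shows how to carry out both with only a spring and a positive damper.

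## III. LOCAL STABILISATION

In this section and the next, the flywheel is replaced by a clock. A *program* is a law

$$
u=-\nabla_{q_a}W(q_a,t)-d(t)v\tag{6}
$$

on a bounded time interval. Here $d>0$, and $W$ is smooth and compactly supported in $q_a$, with $W(0,t)=0$ and $\nabla_{q_a}W(0,t)=0$. Every program leaves the origin at rest.

A program is *smooth* if it is also smooth in $t$, with $W=0$ and $d=1$ near both ends. Smooth programs can be concatenated. A program that is piecewise constant in $t$ can be made smooth by interpolating on a set of times of small measure. By Gronwall's inequality, this changes the trajectories from a compact set uniformly and arbitrarily little.

**Proposition 1.** Under A.1 there is a smooth program whose periodic repetition makes the origin locally exponentially stable.

*Proof.* Make the canonical change $q\mapsto M(0)^{1/2}q$, $p\mapsto M(0)^{-1/2}p$. With $u=-S(t)q_a-v$ and $S=S^\top$, the linearised plant is

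$$
\dot q=p,\qquad \dot p=-Kq-BS(t)B^\top q-\Delta p,
$$

where $K=K^\top$, $B=M(0)^{-1/2}G$ and $\Delta=BB^\top$. By A.1, the spaces $E_1=\operatorname{im}B$ and $E_{j+1}=E_j+KE_j$ eventually equal $\mathbb R^n$.

For a quadratic form $h$, let $X_h$ be the matrix of its Hamiltonian vector field. The system matrix for $S=0$ is $X_{h_0}-\Gamma$, where

$$
h_0=\tfrac12|p|^2+\tfrac12q^\top Kq+\tfrac12q^\top\Delta p,\qquad \Gamma=\tfrac12\operatorname{diag}(\Delta,\Delta).
$$

Let $\mathcal S\subset\mathbb R\times GL(2n)$ be the closure of the set of pairs (duration, transition matrix) obtained with piecewise constant $S$. It is a semigroup. Define

$$
\begin{aligned}
\mathcal C&=\{(\tau,X):(s\tau,e^{sX})\in\mathcal S\text{ for all }s\ge0\},\\
\mathcal W&=\{h:(0,X_h)\in\mathcal C\text{ and }(0,-X_h)\in\mathcal C\}.
\end{aligned}
$$

By the Lie product formula, $\mathcal C$ is a closed convex cone. By the commutator formula, $\mathcal W$ is a vector space closed under Poisson brackets. Conjugation by the flows of elements of $\mathcal W$ preserves $\mathcal C$.

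Write $q_E,p_E$ for the orthogonal projections onto a subspace $E$, and $q_\perp=q-q_E$. Applying a large $S$ for a short time shows that $\mathcal W$ contains all quadratic forms in $q_{E_1}$.

Suppose that $E\supset E_1$ and that $\mathcal W$ contains all quadratic forms in $q_E$. We show that it contains all those in $(q_E,p_E)$ and all those in $q_{E+KE}$. Each map $R$ used below is a product of flows of elements already known to be in $\mathcal W$. It acts on $(q_E,p_E)$ by scalar blocks and fixes the other variables, so it commutes with $\Gamma$. Hence

$$
(1,\;X_{h_0\circ R-k}-\Gamma)\in\mathcal C\qquad\text{for every }k\in\mathcal W.\tag{7}
$$

First let $R$ be the shear $p_E\mapsto p_E+\lambda q_E$. Then $h_0\circ R$ is $h_0+\lambda q_E^\top p_E$ plus a form in $q_E$. Remove that form using $k$, divide (7) by $|\lambda|$, and let $\lambda\to\pm\infty$. This gives $q_E^\top p_E\in\mathcal W$.

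Next let $R$ be the dilation $(q_E,p_E)\mapsto(q_E/\lambda,\lambda p_E)$ with $\lambda\to+\infty$. Then $h_0\circ R=\frac12\lambda^2|p_E|^2+O(1)$, so $(0,X_{|p_E|^2})\in\mathcal C$. The flow of $|p_E|^2+|q_E|^2$ is periodic, so this form lies in $\mathcal W$, and therefore so does $|p_E|^2$. Bracketing the forms in $q_E$ twice with $|p_E|^2$ gives all forms in $p_E$. Brackets between these two families give all mixed forms, because products of two symmetric matrices span all matrices.

Finally let $R$ be $(q_E,p_E)\mapsto(\lambda q_E,p_E/\lambda)$. Both signs of $\lambda$ are available, since the periodic flow contains a half-turn. Now

$$
h_0\circ R=\tfrac12\lambda^2q_E^\top Kq_E+\lambda b+O(1),\qquad b=q_E^\top Kq_\perp,
$$

and so $b\in\mathcal W$. For $e,e'\in E$ put $\ell_e=e^\top Kq_\perp$. Then

$$
\begin{aligned}
\{b,(e^\top p)(e'^\top q)\}&=(e'^\top q)\ell_e,\qquad \{b,(e^\top p)^2\}=2(e^\top p)\ell_e,\\
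\{(e^\top q)\ell_{e'},(e^\top p)\ell_e\}&=|e|^2\ell_e\ell_{e'}.
\end{aligned}
$$

Thus $\mathcal W$ contains all quadratic forms in $q_{E+KE}$, as claimed.

By induction $\mathcal W$ contains every quadratic form, so $(1,-\Gamma)\in\mathcal C$. Conjugating by $\operatorname{diag}(O,O)$ and averaging over $O\in SO(n)$ gives $(1,-\alpha I)\in\mathcal C$, where $\alpha=\operatorname{tr}\Delta/(2n)>0$. Some piecewise constant $S$ therefore has a transition matrix of norm less than one, and this persists after smoothing. Take $d=1$ and $W=\frac12\chi(q_a)q_a^\top S(t)q_a$, where $\chi$ is a cut-off equal to one near zero. Stability follows by linearisation. ∎

**Remark 1.** The proof gives $(1,X_h-\alpha I)\in\mathcal C$ for every quadratic $h$. For $h=H_d+\alpha q^\top p$, this is the system $\dot q=\nabla_pH_d$, $\dot p=-\nabla_qH_d-2\alpha p$. The linearised period map can thus approximate the flow of any quadratic energy with damping in every momentum channel. Damping of the unactuated channels is one of the questions raised in [1].

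## IV. THE PLANT AS CONTROLLER MEMORY

In this section a single program is constructed that follows a reference family over a finite horizon. Fix a Borel probability measure $\mu$ on the state space.

The following fact is used three times. Let $\psi$ be a continuous map from a compact set of states to $\mathbb R^k$. Divide $\mathbb R^k$ into cubes of side $\sigma$, with walls at $\sigma(\mathbb Z+o)$ in each coordinate. For all but countably many offsets $o$, the preimage of the walls is $\mu$-null. After discarding a set of arbitrarily small measure, we are left with a compact set on which $\psi$ stays a positive distance from the walls. We call this *avoiding the walls*.

Programs will be assembled from two operations. A *coast* applies $u=-dv$ for a given time, with $d=1$ unless stated otherwise. A *brake* is the instantaneous map

$$
(z,v)\mapsto\Big(z,\ \nabla\phi(q_a)+e^{-\rho m_{11}(q)}\big(v-\nabla\phi(q_a)\big)\Big),\tag{8}
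$$

where $0<\rho\le\infty$, and $\phi$ is smooth with compact support in $\mathbb R^m\setminus\{0\}$. A *full* brake has $\rho=\infty$ and sets $v=\nabla\phi(q_a)$.

**Lemma 1.** Any finite sequence of brakes and coasts that is defined on a compact set is a uniform limit there of programs, in which the time spent on the brakes tends to zero. Up to errors tending to zero, $z$ is constant during each brake and $|v-\nabla\phi(q_a)|$ does not increase.

*Proof.* For finite $\rho$, apply $W=-\lambda\phi$ and $d=\lambda$ for a time $\rho/\lambda$. In the time $s=\lambda t$,

$$
\frac{dz}{ds}=\frac f\lambda,\qquad \frac{dv}{ds}=\frac F\lambda-m_{11}(v-\nabla\phi).
$$

As $\lambda\to\infty$, the solutions converge locally uniformly to (8) with $\rho$ replaced by $s$. Since $m_{11}>0$, we have $\|e^{-sm_{11}}\|\le1$, and a full brake is the locally uniform limit of (8) as $\rho\to\infty$. Such limits pass through finite compositions. ∎

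A full brake erases the actuated velocity, on which the reference trajectory may depend. The next lemma first copies that velocity into the position.

**Lemma 2.** Let $\mathcal K_0$ be a compact set on which $q_a\ne0$, and let $\eta,\varepsilon>0$. There are a compact set $\mathcal K_1\subset\mathcal K_0$ with $\mu(\mathcal K_0\setminus\mathcal K_1)<\varepsilon$, and a brake followed by a coast, with these properties on $\mathcal K_1$:

- The manoeuvre lasts less than $\eta$, keeps $z$ at distance less than $\eta$ from its initial value, and ends with $q_a\ne0$.
- Its final value of $z$, denoted $Z(x)$, satisfies $|x-x'|<\eta$ whenever $Z(x)=Z(x')$.

*Proof.* Fix $\kappa>0$ with $\sqrt m\,\kappa<\eta/2$. Choose a finite $\rho$ such that $|e^{-\rho m_{11}}(v-w)|<\kappa/4$ on $\mathcal K_0$ whenever $|w|\le\sqrt m\,\kappa/2$.

For small $\tau>0$, take a grid of side $\kappa\tau$, and obtain $\mathcal K_1$ by making $q_a$ avoid its walls. Let $a$ be the centre of the cube containing $q_a$, and let $w=(a-q_a)/\tau$. Then $|w|\le\sqrt m\,\kappa/2$. As $a$ is locally constant, $w=\nabla\phi$ on $\mathcal K_1$, where $\phi$ is $-|q_a-a|^2/(2\tau)$ multiplied by a cut-off.

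Apply (8) and coast for time $\tau$. Then $z$ moves by $O(\tau)$, and the final actuated position is

$$
q_a^+=a+\tau\big[e^{-\rho m_{11}(q)}(v-w)+O(\tau)\big].\tag{9}
$$

For small $\tau$, this point lies in the cube centred at $a$.

Suppose that $Z(x)=Z(x')$. Then $a=a'$ and $|z-z'|=O(\tau)$. Since $\rho$ is fixed, (9) gives $v-w=v'-w'+O(\tau)$. Hence $|x-x'|\le\sqrt m\,\kappa+O(\tau)<\eta$. ∎

To identify $z$, regard $v$ for the moment as the input of $\dot z=f(z,v)$. A *move* holds $v$ constant for a given time. A *reading* takes no time, leaves $z$ unchanged, and returns

$$
Y_{v,d}(z)=F(z,v)-d\,m_{11}(q)v\tag{10}
$$

for a given $v\in\mathbb R^m$ and $d\in\{1,2\}$. This is the acceleration at the start of a coast. An *experiment* is a fixed finite list of moves and readings. It is *$\eta$-short* on a set if it lasts less than $\eta$ and, from each point of the set, keeps $z$ at distance less than $\eta$ from that point.

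**Lemma 3.** Assume A.2. Let $\mathcal Z$ be a compact set of values of $z$, and let $\mathcal P\subset\mathcal Z\times\mathcal Z$ be a compact set of pairs of distinct points. For every $\eta>0$ there is an experiment, $\eta$-short on $\mathcal Z$, such that the two points of each pair in $\mathcal P$ differ in $q_a$ or in some reading.

*Proof.* Write $L_v\psi=\nabla\psi^\top f(\cdot,v)$. Let $\mathcal F$ be the smallest set of functions that contains the components of all $Y_{v,d}$ and is invariant under all $L_v$. Let $\mathcal O$ be the algebra generated by $\mathcal F$, the constants and the components of $q_a$. It is invariant under all $L_v$, and it contains the entries of $m_{11}$ and $F(\cdot,v)$.

A polynomial in $v$ whose values lie in $\mathcal O$ has its coefficients in $\mathcal O$. Hence the polynomial algebra $\mathcal O[v]$ is invariant under the constant-input vector fields of (2), and it contains all the functions in A.2. Applying A.2 to $(z,0)$ and $(z',0)$ shows that $q_a$ and $\mathcal F$ together separate the values of $z$. By compactness there are $\psi_1,\dots,\psi_k\in\mathcal F$ and $\gamma>0$ such that each pair in $\mathcal P$ differs by at least $\gamma$ in $q_a$ or in some $\psi_i$.

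Call $\psi$ *estimable* if the following holds for every compact set and every $\eta'>0$: some fixed linear combination of the readings of an $\eta'$-short experiment is within $\eta'$ of the initial value of $\psi$. The components of (10) are estimable.

If $\psi$ is smooth and estimable, then so is $L_v\psi$. Let $\varphi_s$ be the flow of $f(\cdot,v)$. Fix $s$ so small that this move is $\eta'/2$-short and $(\psi\circ\varphi_s-\psi)/s$ is within $\eta'/2$ of $L_v\psi$. Estimate $\psi$ on a compact neighbourhood, make the move, and estimate $\psi$ again. As their tolerance tends to zero, the two estimates converge uniformly to $\psi$ and $\psi\circ\varphi_s$. Their difference quotient is then the required combination.

Every element of $\mathcal F$ is therefore estimable. By uniform continuity, a concatenation of sufficiently short experiments estimates all the $\psi_i$ at the initial point to within $\gamma/3$. This experiment has the required property. ∎

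A program of the form (6) can neither take readings nor remember them. The following proposition shows that the plant can do both on its behalf.

**Proposition 2.** Assume A.2. Let $\mathcal K_0$ be a compact set on which $q_a\ne0$. For $x_0\in\mathcal K_0$, let $\bar x(t;x_0)=(\bar z,\bar v)$, $t\ge0$, be solutions of (2) that start at $x_0$ and are jointly continuous in $(t,x_0)$. For any $T_1>\varepsilon>0$ there are a smooth program of duration $T_1$ and a compact set $\mathcal K\subset\mathcal K_0$ with $\mu(\mathcal K_0\setminus\mathcal K)<\varepsilon$, such that the solution from every $x_0\in\mathcal K$ satisfies

$$
\begin{aligned}
|z(t)-\bar z(t;x_0)|&<\varepsilon\quad\text{for }0\le t\le T_1,\\
|x(t)-\bar x(t;x_0)|&<\varepsilon\quad\text{for }\varepsilon\le t\le T_1.
\end{aligned}\tag{11}
$$

*Proof.* **Step 1: a tolerance.** For $x_1\in\mathcal K_0$, let $\zeta(t;z',x_1)$ solve $\dot\zeta=f(\zeta,\bar v(t;x_1))$ with $\zeta(0)=z'$. If $x_0=(z_0,v_0)$, then $\zeta(t;z_0,x_0)=\bar z(t;x_0)$. By continuous dependence and compactness, there is $\eta\in(0,\varepsilon)$ such that

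$$
\big|\big(\zeta(t;z',x_1),\bar v(t;x_1)\big)-\bar x(t+s;x_0)\big|<\varepsilon/2\tag{12}
$$

for $0\le t\le T_1+1$, whenever $|x_1-x_0|\le\eta$, $|z'-z_0|\le\eta$ and $0\le s\le\eta$.

**Step 2: a strategy with memory.** Apply Lemma 2 with tolerances $\eta/2$ and $\varepsilon/3$. The pairs $(Z(x_0),Z(x_0'))$ with $x_0,x_0'\in\mathcal K_1$ and $|x_0-x_0'|\ge\eta$ form a compact set of pairs of distinct points. Lemma 3 gives an experiment, $\eta/2$-short on $Z(\mathcal K_1)$, that separates them. Let $y_0(x_0)$ be the value of $q_a$ when the experiment starts, and let $y_1(x_0),\dots,y_\ell(x_0)$ be its readings.

By compactness, any sufficiently fine grid in $\mathbb R^m$ has the following property: if $y_j(x_0)$ and $y_j(x_0')$ lie in the same cube for every $j$, then $|x_0-x_0'|<\eta$. Fix such a *measurement grid* and make all the $y_j$ avoid its walls, discarding measure less than $\varepsilon/3$. Call the remaining compact set $\mathcal K_2$.

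The *record* of $x_0$ is the list of cubes containing $y_0,\dots,y_\ell$. Only finitely many records occur. For each of them, $\beta$, choose a state $x_\beta\in\mathcal K_2$ with that record.

The strategy has three stages. First perform the manoeuvre of Lemma 2. Then perform the experiment, which ends at a time $s<\eta$ and produces the record $\beta$. Finally impose $v(t)=\bar v(t-s;x_\beta)$. Since $|x_\beta-x_0|<\eta$, (12) shows that this strategy satisfies (11) with error at most $\varepsilon/2$. For times before $s$, use (12) at $t=0$.

**Step 3: storing the record in the position.** Label the non-empty initial segments of the records by $0,\dots,N-1$. Let $\tau>0$ be small and put $\delta=\tau^{3/2}$, so that

$$
\tau^2\ll\delta\ll\tau.
$$

Take a *storage grid* in $\mathbb R^m$ of side $\delta$ and offset $|o|<1/8$. Make $y_0$ avoid its walls, discarding measure less than $\varepsilon/3$, and call the remaining compact set $\mathcal K$. The centres of the cubes are indexed by $\mathbb Z^m$. Label each centre by its first index modulo $N$. Every point of $\mathbb R^m$ is within $(N+m)\delta$ of a centre with any prescribed label, and $N$ does not depend on $\tau$.

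Keep the first stage. Replace the other two by steps of duration $\tau$, each with a nominal velocity $v^\circ$:

- A move of duration $s'$ becomes $\lceil s'/\tau\rceil$ steps with the velocity of the move.
- A reading becomes one step with its velocity and its damper value $d$.
- The final stage becomes $\lceil T_1/\tau\rceil$ steps with $v^\circ=\bar v(k\tau;x_\beta)$, $k=0,1,\dots$.

The timing and the damper values are the same for all initial states. Each step proceeds as follows.

(a) Let $a$ be the centre of the storage cube containing $q_a$. In the first step, let $\beta$ consist of the measurement cube containing $q_a$. In later steps, let $\beta$ be the list that labels $a$. If the preceding step was a reading, append to $\beta$ the measurement cube containing $2(q_a-a)/\tau^2$.

(b) Let $a^+$ be a centre with label $\beta$ that is nearest to $a+\tau v^\circ$, with ties broken by a fixed rule.

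(c) Set $v=(a^+-q_a)/\tau$, and coast for time $\tau$.

Both $|q_a-a|$ and $|a^+-a-\tau v^\circ|$ are $O(\delta)$. Hence $v=v^\circ+O(\tau^{1/2})$ throughout the coast. By Taylor's formula, the values at its end are

$$
z^+=z+\tau f(z,v^\circ)+O(\tau^{3/2}),\tag{13}
$$

$$
q_a^+=a^++\tfrac12\tau^2\big[Y_{v^\circ,d}(z)+O(\tau^{1/2})\big].\tag{14}
$$

The constants are independent of $\tau$ and $x_0$, as long as $z$ stays in a fixed compact neighbourhood of the trajectories of Step 2.

By (14), $|q_a^+-a^+|<\delta/4$ for small $\tau$. The next step therefore recovers $a^+$ and its label exactly, so no error accumulates in the stored list.

Now argue by induction over the finitely many moves and readings. During a move, (13) is an Euler scheme with local error $O(\tau^{3/2})$. It converges uniformly to that move, and in particular it stays in the compact neighbourhood. A reading changes $z$ by $O(\tau)$. By (14), the quantity tested in (a) then converges uniformly to the corresponding $y_j(x_0)$. On $\mathcal K_2$, the $y_j$ stay away from the measurement walls by a distance independent of $\tau$. For small $\tau$, the tested quantity thus lies in the interior of the correct cube.

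The final stage consequently starts with the correct record. In it, (13) is a convergent Euler scheme for $\dot\zeta=f(\zeta,\bar v(t;x_\beta))$. Fix $\tau$ so small that (11) holds with error less than $2\varepsilon/3$. By uniform continuity of $\bar v$, we may also require that every jump of $v$ in the final stage, after the first, is smaller than $\varepsilon/6$. The first jump occurs before time $\varepsilon$.

**Step 4: realisation by a program.** At a given step, $a^+$ is a function of $q_a$ alone. Suppose that the earlier steps have been written as brakes and coasts. These are continuous maps, so the positions reached from $\mathcal K$ form a compact set. The function $a^+$ is locally constant near that set, because no quantity tested in (a) lies on a wall.

The set does not contain $q_a=0$. For the first step this follows from Lemma 2. For later steps, each position is within $\delta/4$ of a centre, and every centre is at least $3\delta/8$ from zero.

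The assignment in (c) is therefore a full brake, with $\phi$ equal to $-|q_a-a^+(q_a)|^2/(2\tau)$ multiplied by a cut-off. By induction, the whole strategy is one finite sequence of brakes and coasts. Lemma 1 replaces it by a program. The bound on the jumps ensures that (11) also holds during the brakes. Truncate this program at $T_1$ and smooth it. ∎

## V. UNIVERSALITY OF CONTROL-BY-INTERCONNECTION

The two programs are now joined, and the clock is replaced by the flywheel. This gives the main result.

**Theorem 1.** Let the plant (1) satisfy A.1 and A.2. Let $\bar x$ be a reference family on $\mathcal A$, let $\mu$ be a Borel probability measure with $\mu\{q_a=0\}=0$, and let $\varepsilon>0$. There are a mechanism (3), a compact set $\mathcal K\subset\mathcal A$ with $\mu(\mathcal A\setminus\mathcal K)<\varepsilon$, and a neighbourhood $\Omega$ of $(\theta,\omega)=(0,1)$ such that:

- The mechanism stabilises the origin in the sense of (5).
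- If $x(0)=x_0\in\mathcal K$ and $(\theta(0),\omega(0))\in\Omega$, then $x(t)\to0$ exponentially and

$$
\begin{aligned}
|q(t)-\bar q(t;x_0)|&<\varepsilon\quad\text{for all }t\ge0,\\
|x(t)-\bar x(t;x_0)|&<\varepsilon\quad\text{for all }t\ge\varepsilon.
\end{aligned}\tag{15}
$$

*Proof.* **Step 1: a compact family.** The continuous paths that tend to the origin form a separable metric space under the uniform distance. The map $x_0\mapsto\bar x(\cdot;x_0)$ into this space is Borel, because the distance to a fixed path is a supremum over rational times. By Lusin's theorem, it is continuous on a compact set $\mathcal K_0\subset\mathcal A\setminus\{q_a=0\}$ with $\mu(\mathcal A\setminus\mathcal K_0)<\varepsilon/2$. In particular, $\bar x(t;x_0)\to0$ uniformly on $\mathcal K_0$.

**Step 2: a periodic law.** Let $\mathsf L$ be the program of Proposition 1, with duration $T_0$. Under its repetition,

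$$
|x(t)|\le C_0e^{-\alpha_0t}|x(0)|\qquad\text{for }|x(0)|\le r_0,
$$

where $C_0\ge1$. Shrink $r_0$ so that $C_0r_0<\varepsilon/4$. Choose $T_1>\varepsilon$ such that $|\bar x(t;x_0)|<r_0/2$ on $\mathcal K_0$ for $t\ge T_1$.

Proposition 2, with tolerance $r_0/2$, gives a program $\mathsf P$ and a compact set $\mathcal K$ with $\mu(\mathcal A\setminus\mathcal K)<\varepsilon$. This program takes $\mathcal K$ into the ball of radius $r_0$. It also leaves the origin at rest. Hence there are $C_1,r_1>0$ with $C_1r_1\le r_0$ such that $|x(t)|\le C_1|x(0)|$ during $\mathsf P$ whenever $|x(0)|\le r_1$.

Choose an integer $k$ with

$$
C_0e^{-\alpha_0kT_0}\le\min\{r_1/r_0,\ 1/(2C_1)\}.
$$

Run $\mathsf P$ followed by $k$ copies of $\mathsf L$, and repeat with period $T=T_1+kT_0$. This defines smooth $T$-periodic functions $W$ and $d$. The period map takes $\mathcal K$ into the ball of radius $r_1$, and on that ball it at least halves the norm. The origin is therefore exponentially stable and attracts $\mathcal K$ uniformly. Solutions from $\mathcal K$ satisfy $|x(t)|\le C_0r_0$ for $t\ge T_1$. Thus (15) holds for the periodic law with error less than $\varepsilon/2$.

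**Step 3: the flywheel.** Let $U(\xi,\theta)$ be $W(\xi,\theta)$ plus a constant that makes it non-negative. The closed loop (4) has the form

$$
\dot x=g(x,\theta),\qquad \dot\theta=\omega,\qquad \dot\omega=-J^{-1}\partial_\theta W(q_a,\theta),\tag{16}
$$

where $g(0,\theta)=0$ and $\partial_\theta W=O(|x|^2)$.

Let $A(\theta)=\partial_xg(0,\theta)$. By Step 2, the system $\dot x=A(t)x$ is exponentially stable. There is therefore a periodic matrix $P(\theta)>0$ with $P'+A^\top P+PA=-I$. Along (16),

$$
\frac d{dt}\,x^\top Px=-|x|^2+(\omega-1)x^\top P'x+O(|x|^3)\le-\tfrac12|x|^2
$$

as long as $|x|$ and $|\omega-1|$ are small. During this time $x$ decays exponentially, so $\omega$ changes by at most a constant times $|x(0)|^2/J$. Solutions that start close enough consequently never leave this region. This proves (5), with $C,\alpha,r$ independent of $J\ge1$.

Choose $t_1\ge T_1$ at which the solutions of Step 2 from $\mathcal K$ satisfy $|x(t_1)|<\min\{r,\varepsilon/(4C)\}$. These are the solutions of (16) for $J^{-1}=0$ and $(\theta(0),\omega(0))=(0,1)$. Take $J$ large and $\Omega$ small. By continuous dependence, (15) holds on $[0,t_1]$, the bound on $x(t_1)$ persists, and $|\omega(t_1)-1|<r$. Applying (5) from time $t_1$ gives exponential convergence, and gives (15) for $t\ge t_1$. ∎

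Theorem 1 applies to every asymptotically stabilising IDA-PBC law for a plant satisfying A.1 and A.2. In the sense of (15), total energy shaping is thus a limit of interconnections with passive mechanisms at the physical port. The theorem does not, however, require such a law to exist.

Let $\mathcal N$ be the set of states from which some input drives the plant asymptotically to the origin. It contains the domain of attraction of every controller.

**Corollary 1.** Assume A.1 and A.2, and let $\mu$ be as in Theorem 1. For a stabilising mechanism, let $\mathcal D$ be the set of plant states attracted to the origin when $(\theta(0),\omega(0))=(0,1)$. Then, over all stabilising mechanisms,

$$
\sup\mu(\mathcal D)=\mu(\mathcal N).
$$

*Proof.* Clearly $\mathcal D\subset\mathcal N$. By A.1, some linear state feedback has an open domain of attraction. Each point of $\mathcal N$ has an open neighbourhood that is steered into this domain by a single input. Hence $\mathcal N$ is the union of countably many such neighbourhoods. To each state, apply the input of the first neighbourhood containing it, and then the linear feedback. This gives a reference family on $\mathcal N$, to which Theorem 1 applies. ∎

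**Remark 2.** The condition on $\mu$ holds for every probability density, and it cannot be dropped. A stabilising mechanism exerts no force while $q_a=0$ and $v=0$. A pole hanging at rest below a cart at the origin therefore stays there.

The two assumptions on the plant are also needed.

**Proposition 3.**

(i) If inputs can be chosen so that $|x(t)|\le Ce^{-\alpha t}|x(0)|$ for all small $x(0)$, then A.1 holds.

(ii) Suppose that the plant is analytic and satisfies A.1 but not A.2. Then there are two states with $q_a\ne0$ such that no stabilising mechanism attracts both from the same flywheel state.

Consequently, for an analytic plant in which every state belongs to $\mathcal N$, the conclusion of Theorem 1 holds for all $\bar x,\mu,\varepsilon$ if and only if A.1 and A.2 hold.

*Proof.* (i) By the Hautus test, A.1 fails exactly when there are $e\ne0$ and $\kappa\in\mathbb R$ with

$$
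G^\top e=0,\qquad \nabla^2V(0)e=\kappa M(0)e.\tag{17}
$$

Choose $s\in\mathbb C$ with $s^2=-\kappa$ and $\operatorname{Re}s\ge0$. The non-zero linear form $\ell=e^\top p+s\,e^\top M(0)q$ satisfies $\dot\ell=s\ell+O(|x|^2)$, whatever the input. Integrating the derivative of $e^{-st}\ell$ over $[0,\infty)$ gives $\ell(x(0))=O(|x(0)|^2)$ for all small $x(0)$. This is impossible.

(ii) Take two distinct indistinguishable states. After applying a short input, we may assume that they have $q_a\ne0$. Start a stabilising mechanism from the same flywheel state in both cases. By uniqueness, the two closed loops have the same $q_a(t)$ and $u(t)$. Suppose that both plant states tend to zero. Then $u(t)\to0$ as well.

The linearisation is observable from $q_a$, because (17) is also the Hautus test for this property. Finitely many samples of $q_a$ on $[0,1]$ therefore define an injective linear function of its initial state. For small states and inputs, the derivative of the corresponding nonlinear sampling map is uniformly close to this linear function. That map is thus injective on a fixed small ball. The two plant states must then coincide at some large time, which contradicts backward uniqueness.

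For the last statement, use the reference family of Corollary 1 and give each of the two states mass $1/2$. ∎

## VI. EXAMPLE APPLICATIONS

In this section the hypotheses are verified for the two systems considered in [1]. The following test involves only motions with the actuators locked.

**Proposition 4.** Suppose that the plant is analytic, that $V$ is bounded below, and that all components of $q_u$ are angles. Suppose also that:

- Every solution on $[0,\infty)$ with $q_a\equiv0$ and constant input is an equilibrium with controllable linearisation.
- At each such equilibrium other than the origin, the linearised transfer function from $u$ to $q_a$ differs from the one at the origin.

Then A.1 and A.2 hold, and every state belongs to $\mathcal N$.

*Proof.* Let $\mathcal E$ be the set of these equilibria. It contains the origin, so A.1 holds. For $e\in\mathcal E$, let $\mathcal N(e)$ be the set of states that can be steered to $e$ in finite time. It is open, by controllability of the linearisation.

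We first show that these sets cover the state space. By (2), $q_a(t)$ can be made to follow a smooth path to zero. There is no finite escape along this path. Indeed, $q_u$ obeys a time-dependent Lagrangian system on a torus, whose energy $h$ satisfies $|\dot h|\le C(1+|h|)$.

From the state reached, apply $u=-kq_a-v$ with $k\ge1$. The function $H+\frac k2|q_a|^2$ does not increase. The trajectory therefore stays in a compact set independent of $k$, and $q_a=O(k^{-1/2})$. By LaSalle's principle, its limit set contains a solution with constant $q_a$ and constant input. These inputs equal $-m_{11}^{-1}F$, so they are bounded in $k$. As $k\to\infty$, a subsequence of these solutions converges, locally uniformly in time, to a solution with $q_a\equiv0$ and constant input. This limit is some $e\in\mathcal E$. For a sufficiently large $k$, the trajectory thus enters the open set $\mathcal N(e)$.

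The plant is reversible under $(q,p,t)\mapsto(q,-p,-t)$. If a rest state lies in both $\mathcal N(e)$ and $\mathcal N(e')$, then $e$ and $e'$ can be steered to one another, and the two sets coincide. The rest states form a connected set containing $\mathcal E$. Hence all the $\mathcal N(e)$ equal $\mathcal N(0)$, which is the whole state space.

Finally, suppose that $x\ne x'$ are indistinguishable, and steer $x$ to the origin. The solution from $x'$ under the same input cannot escape, because $q_a$ and $\dot H=u^\top v$ remain bounded. It ends at a state $x''\ne0$ that is indistinguishable from the origin. Taking $u=0$ shows that $x''\in\mathcal E$. Linearising the two equal input-output maps gives equal transfer functions, which is a contradiction. ∎

### A. Cart-pole example

Let $q_1$ be the cart position and $q_2$ the pole angle from the upright. Then

$$
M=\begin{bmatrix}m_c+m_p&m_pl\cos q_2\\ m_pl\cos q_2&m_pl^2\end{bmatrix},\qquad V=m_pgl\cos q_2.
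$$

If $q_1\equiv0$, then $u=m_pl\,\frac{d^2}{dt^2}\sin q_2$. A bounded function on $[0,\infty)$ with constant second derivative is constant. A constant input therefore gives one of the equilibria $q_2=0$ and $q_2=\pi$.

At both equilibria, and for $e=(0,1)$, the vectors $\nabla^2V\,e=(0,\mp m_pgl)$ and $Me=(\pm m_pl,m_pl^2)$ are not parallel. By (17), both linearisations are controllable and observable. Only the upright one has a positive real pole, so their transfer functions differ.

Proposition 4 and Corollary 1 now apply for all positive parameter values. For any probability density on the full state space and any $\varepsilon>0$, some passive mechanism attached to the cart alone swings the pole up, balances it and returns the cart to the origin, with probability greater than $1-\varepsilon$. By comparison, the cart-pole design in [1] is defined for $|q_2|\le0.48$.

### B. Acrobot example

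Let $q_1\in\mathbb R$ be the actuated elbow coordinate and $q_2$ the shoulder angle. Then

$$
\begin{aligned}
M&=\begin{bmatrix}c_2&c_2+c_3\cos q_1\\ c_2+c_3\cos q_1&c_1+c_2+2c_3\cos q_1\end{bmatrix},\\
V&=c_4g\cos q_2+c_5g\cos(q_1+q_2),
\end{aligned}
$$

with positive constants satisfying $c_1c_2>c_3^2$. If $q_1\equiv0$, eliminating $\ddot q_2$ gives

$$
u=\gamma g\sin q_2,\qquad \gamma=\frac{(c_2+c_3)(c_4+c_5)}{c_1+c_2+2c_3}-c_5.
$$

Suppose that $\gamma\ne0$. A constant input then forces $q_2\equiv0$ or $q_2\equiv\pi$. At these points, (17) has a solution only if $\gamma=0$, so both linearisations are controllable and observable. The upright one has real poles and the hanging one has imaginary poles.

The conclusion for the cart-pole therefore holds for the acrobot, with the mechanism attached to the elbow. The parameters used in [1] give $\gamma\approx1.14$.

## VII. CONCLUSIONS AND FUTURE WORKS

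For frictionless mechanical systems satisfying A.1 and A.2, a passive mechanism with one inertia can approximate the trajectories of any stabilising controller in measure. Requiring passivity and access to the actuated port alone does not reduce the measure of the domain of attraction that can be approached. The result has limitations, which suggest further work:

- The design depends on the plant model, on $\mu$ and on $\varepsilon$. It uses large forces, fine spring profiles and a heavy flywheel, and it approximates the reference states rather than the reference inputs. The best accuracy under bounds on force, resolution and stored energy is not determined here.
- The flywheel is frictionless and, for the non-local statement, starts near a prescribed phase and speed. With friction, a power source would be needed to sustain its rotation.
- Proposition 1 uses a constant damper, whereas Section IV modulates it. Whether a constant damper suffices for Theorem 1 is left open.
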